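\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}{\mathbb{P}}

\title{A short proof of concentration for a two-species stochastic particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Klobusicky's two-species model of grain boundary coarsening. Particles of
Species 1 move toward the origin, and each arrival removes the arriving particle and
converts a random particle of the stationary Species 2, if any remain. For Lipschitz,
compactly supported initial densities and $n$ particles placed at their quantiles,
Klobusicky bounded the probability of a Kolmogorov--Smirnov deviation $\varepsilon$ from
the kinetic limit by $C\varepsilon^{-2}\exp(-\tilde C\varepsilon^5n)$ when
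$n>N(\varepsilon)$. We give a short proof which needs only continuous, compactly supported
densities. It yields the bound $2\exp(-c\varepsilon^2n)$ for $n>N(\varepsilon)$, over the
whole lifespan of the kinetic solution. We draw the order of mutations in advance and
control the entire trajectory by one discrepancy of this ordering. The only tools are the
inequalities of Gronwall and Hoeffding.
\end{abstract}

\section{Introduction}

Planar foams and polycrystals coarsen as their small cells shrink and disappear. By the law
of von Neumann \cite{vN} and Mullins \cite{Mul}, the area of a cell with $k$ sides changes
at a rate proportional to $k-6$. Each disappearance alters the side counts, and so the
growth rates, of nearby cells. Mean field descriptions of this process \cite{Fly,Mar} are
systems of transport equations whose source terms are driven by the flux of vanishing
cells. Klobusicky, Menon and Pego \cite{KMP} studied a stochastic particle system behind
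such equations, the $M$-species model. Concentration inequalities were obtained for a
one-species version by Klobusicky and Menon \cite{KM}, and for a two-species version by
Klobusicky \cite{K}.

Our subject is the two-species model. Its particles sit on the positive half-line. Those of
Species 1 travel left with speed one, and those of Species 2 stay put. A particle arriving
at the origin is deleted, and at that instant a uniformly chosen member of Species 2
mutates into Species 1 without changing position. In integral form, the kinetic equations
for the limiting densities are
\begin{align}
f_1(x,t) &= \bar f_1(x+t)+\int_0^t \frac{f_2(x+t-s,s)}{N_2(s)}\,f_1(0,s)\,ds, \label{kin1}\\
f_2(x,t) &= \bar f_2(x)-\int_0^t \frac{f_2(x,s)}{N_2(s)}\,f_1(0,s)\,ds, \label{kin2}
\end{align}
where $N_j(t)=\int_0^\infty f_j(x,t)\,dx$. They make sense until the time $T$ at which
$N_2$ reaches zero.

Let $\mu^n(t)$ be the pair of empirical measures, $\mu(t)$ the pair of measures with
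densities $f_j(\cdot,t)$, and $d$ the sum of the two Kolmogorov--Smirnov distances. The main
result of \cite[Theorem 4]{K} assumes Lipschitz, compactly supported data and particles
started at quantiles. It states that for small $\varepsilon$, $n>N(\varepsilon)$ and $T'<T$,
\begin{equation}\label{old}
\prob_n\Big(\sup_{t\le T'}d(\mu^n(t),\mu(t))\ge\varepsilon\Big)
\le \frac{C}{\varepsilon^2}\exp(-\tilde C\varepsilon^5n).
\end{equation}
The proof in \cite{K}, which is the only one we know of, compares both evolutions with a
numerical scheme. It propagates errors cell by cell, applies a conditional concentration
estimate at every time step, and then joins short time intervals together.

We prove (\ref{old}) without discretizing the dynamics. The key observation is that the
$k$th particle to mutate, at time $\tau_k$ and position $Y_k$, has reached the origin by
time $t$ exactly when $Y_k\le t-\tau_k$. The thresholds $t-\tau_k$ depend on the history in
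a complicated way, but they are always \emph{nonincreasing in $k$}. After rounding there
are so few nonincreasing sequences that a union bound handles all of them at once, and the
dependence on the history never has to be analyzed. The argument also removes the Lipschitz
assumption and improves the right side of (\ref{old}) to $2\exp(-c\varepsilon^2n)$.

Several ingredients come from earlier work. The reduction of (\ref{kin1})--(\ref{kin2}) to
a renewal equation is from \cite[Theorem 1]{K}. It is deliberately left out of the
convergence proof there, with the $M$-species model in mind. We do rely on it, and make no
claim about that more general model. The one-species proof in \cite{KM} already uses random
permutations, begins by controlling the number of removals, and reaches the exponent
$\varepsilon^2n$ in the bounded Lipschitz metric. Counting particles by entry time plus
travel time, and centering to get a convolution equation, is a standard method for
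many-server queues; see Krichagina and Puhalskii \cite{KP} and Reed \cite{Reed}. Our
rounding step is the bracketing argument of Blum \cite{Blum} and DeHardt \cite{DH}, and the
use of ranks to generate a random permutation is classical.

Section \ref{sec:model} states a pathwise estimate and a tail bound, and deduces
(\ref{old}) from them. They are proved in Sections \ref{sec:path} and \ref{sec:tail}.
Section \ref{sec:kin} derives the facts we need about the kinetic equations, so that no
result of \cite{K} is assumed.

\section{Particle model and statement of results}\label{sec:model}

\subsection{The kinetic limit}

Throughout, $\bar f_1$ and $\bar f_2$ are nonnegative, continuous and compactly supported
on $[0,\infty)$, with $N_1(0)+N_2(0)=1$ and $N_2(0)>0$. Put
\[
F_j(x)=\int_0^x\bar f_j(y)\,dy,\qquad g=\frac{\bar f_2}{N_2(0)},\qquad
G=\frac{F_2}{N_2(0)},\qquad \gamma=\|g\|_\infty .
\]
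All distribution functions vanish at negative arguments. A solution of
(\ref{kin1})--(\ref{kin2}) is understood to be nonnegative and continuous, with $N_2$
positive and continuous. We write $\mu_j(t,dx)=f_j(x,t)\,dx$, and call
$L(t)=\int_0^tf_1(0,s)\,ds$ the total loss.

\begin{theorem}[cf.\ {\cite[Theorem 1]{K}}]\label{thm:kin}
Equations (\ref{kin1})--(\ref{kin2}) have a unique solution up to the time
$T\in(0,\infty]$ at which $N_2(t)=N_2(0)-L(t)$ reaches zero. For $0\le t<T$ and $x\ge0$,
\begin{align}
L(t)+\mu_1(t,[0,x])&=F_1(t+x)+\int_{[0,t]}G(t+x-s)\,dL(s),\label{K1}\\
\mu_2(t,[0,x])&=F_2(x)-L(t)G(x).\label{K2}
\end{align}
If $N_1(0)>0$ then $T<\infty$. If $N_1(0)=0$ then the solution is constant in time.
\end{theorem}

\subsection{The particle system and its order of mutations}

Start with $n$ particles at deterministic positive positions, $m\ge1$ of them in Species 2.
Mutations sample Species 2 uniformly without replacement. We may therefore construct the
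process by first listing the positions of Species 2 in a uniformly random order
$Y_1,\dots,Y_m$, and then letting the $k$th mutation act on the $k$th particle of the list.
Simultaneous removals use consecutive entries. Given the list, the evolution is
deterministic. We take paths to be right continuous and denote their law by $\prob_n$.

In \cite{K} the process ends when Species 2 is empty. To have it defined at all times, we
let the remaining particles keep drifting and being removed, with no further mutations.
Remark \ref{rem:stop} gives the form of our result that is independent of this convention.

The empirical measure $\mu_j^n(t)$ puts mass $1/n$ at each particle of Species $j$, and
$F_j^n(x)=\mu_j^n(0,[0,x])$. The distance between pairs of measures, and the initial error,
are
\[
d(\nu,\nu')=\sum_{j=1}^2\sup_{x\ge0}\big|\nu_j([0,x])-\nu'_j([0,x])\big|,
\qquad \rho=d(\mu^n(0),\mu(0)).
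\]
In particular,
\begin{equation}\label{rho}
|F_j^n-F_j|\le\rho,\qquad |m/n-N_2(0)|\le\rho .
\end{equation}
The \emph{quantile configuration} of \cite{K} places particle $i\in\{1,\dots,n\}$ in
Species 1 at $F_1^{-1}(i/n)$ if $i/n\le N_1(0)$, and otherwise in Species 2 at
$F_2^{-1}(i/n-N_1(0))$.\footnote{The argument of $F_2^{-1}$ is printed with the opposite
sign in \cite{K}, an evident misprint.} Here $F^{-1}(u)=\min\{x:F(x)\ge u\}$. For this
configuration $nF_1^n=\lfloor nF_1\rfloor$ and
$nF_2^n=\lfloor nN_1(0)+nF_2\rfloor-\lfloor nN_1(0)\rfloor$, so $\rho\le2/n$.

Randomness will enter our estimates only through the \emph{discrepancy} of the list,
\begin{equation}\label{D}
D=\sup_{y_1\ge\dots\ge y_m}\ \frac1n\Big|\sum_{k=1}^m\big(\one(Y_k\le y_k)-G(y_k)\big)\Big|,
\end{equation}
where the supremum is over all nonincreasing real sequences.

\subsection{Main results: a pathwise estimate and concentration inequalities}

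The next two theorems hold for any initial configuration as above. The first involves no
probability, and the second involves no dynamics.

\begin{theorem}\label{thm:path}
For every ordering $Y_1,\dots,Y_m$ and all $0\le t<T$,
\[
d(\mu^n(t),\mu(t))\le 6e^{\gamma t}(\rho+D).
\]
\end{theorem}

\begin{theorem}\label{thm:tail}
For every integer $q\ge1$,
\[
\prob_n\big(D>2\rho+4/q\big)\le 2(n+1)^q\exp(-2n/q^2).
\]
\end{theorem}

Together they give the concentration inequality. Set $K=6e^{\gamma T}$ if $N_1(0)>0$, and
$K=6$ otherwise. By Theorem \ref{thm:kin}, $K$ is finite and depends only on
$(\bar f_1,\bar f_2)$.

\begin{theorem}\label{thm:main}
Let $\bar f_1,\bar f_2\ge0$ be continuous and compactly supported, with total mass one and
$N_2(0)>0$, and start the particles in the quantile configuration. If $\varepsilon>0$ and
$n/\log(n+1)\ge(6K/\varepsilon)^3$, then
\begin{equation}\label{new}
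\prob_n\Big(\sup_{0\le t<T}d(\mu^n(t),\mu(t))\ge\varepsilon\Big)
\le2\exp\Big(-\frac{\varepsilon^2n}{36K^2}\Big).
\end{equation}
In particular, for such $\varepsilon$ and $n$, (\ref{old}) holds for every $T'<T$ with
$C=8$ and $\tilde C=1/(288K^2)$.
\end{theorem}

\begin{proof}
All the measures have mass at most one, so $d\le2$ and we may assume $\varepsilon\le2$. We
have
\[
\sup_{t<T}d(\mu^n(t),\mu(t))\le K(\rho+D).
\]
If $N_1(0)>0$ this is Theorem \ref{thm:path}. If $N_1(0)=0$ neither system moves, and the
left side equals $\rho$.

Let $q=\lceil5K/\varepsilon\rceil$, so that $15\le q\le6K/\varepsilon$ and
$n\ge q^3\log(n+1)>6q$. On the event $D\le2\rho+4/q$,
\[
K(\rho+D)\le K(6/n+4/q)<5K/q\le\varepsilon .
\]
Since $(n+1)^q\le\exp(n/q^2)$, Theorem \ref{thm:tail} bounds the probability of the
complementary event by $2\exp(-n/q^2)$, which gives (\ref{new}). Finally, (\ref{old})
follows from $2\le8/\varepsilon^2$ and $\varepsilon^2\ge\varepsilon^5/8$.
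\end{proof}

The right side of (\ref{new}) is summable in $n$, so the Borel--Cantelli lemma recovers the
strong law of \cite{K}.

\begin{cor}
Under the hypotheses of Theorem \ref{thm:main}, $\sup_{t<T}d(\mu^n(t),\mu(t))\to0$ as
$n\to\infty$, almost surely with respect to $\prod_n\prob_n$.
\end{cor}

\begin{remark}\label{rem:stop}
Let $\zeta$ be the time at which Species 2 becomes empty. Our process agrees with that of
\cite{K} up to $\zeta$, so (\ref{new}) covers every $t<T$ at which the latter is running.
Moreover, $\zeta\le T'<T$ forces $d(\mu^n(T'),\mu(T'))\ge N_2(T')>0$. Hence for
$\varepsilon\le N_2(T')$ and $n$ as in Theorem \ref{thm:main},
\[
\prob_n\Big(\zeta\le T'\ \text{ or }\ \sup_{t\le T'}d(\mu^n(t),\mu(t))\ge\varepsilon\Big)
\le2\exp\Big(-\frac{\varepsilon^2n}{36K^2}\Big).
\]
This statement does not depend on how the process is continued after $\zeta$.
\end{remark}

\section{Comparison of particle system and kinetic equations}\label{sec:path}

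We prove Theorem \ref{thm:path} by showing that the particles satisfy
(\ref{K1})--(\ref{K2}) up to an error $\eta=\rho+D$.

\subsection{Counting identities}

Let $nR^n(t)$ and $nL^n(t)$ be the numbers of removals and of mutations during $[0,t]$, so
that $L^n=\min(R^n,m/n)$. Let $\tau_1\le\tau_2\le\cdots$ be the mutation times.

Fix $t,x\ge0$, and count the particles that have belonged to Species 1 by time $t$ and
reach the origin by time $t+x$. At time $t$, these are the particles already removed,
together with those of Species 1 in $[0,x]$. On the other hand, an original member of
Species 1 reaches the origin at a time equal to its initial position, and the $k$th mutated
particle does so at time $\tau_k+Y_k$. This gives the first identity below, and the second
is immediate:
\begin{align}
R^n(t)+\mu_1^n(t,[0,x])&=F_1^n(t+x)+\frac1n\sum_{k\le nL^n(t)}\one(Y_k\le t+x-\tau_k),
\label{P1}\\
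\mu_2^n(t,[0,x])&=F_2^n(x)-\frac1n\sum_{k\le nL^n(t)}\one(Y_k\le x).\label{P2}
\end{align}

In both sums the thresholds are nonnegative and nonincreasing in $k$. Extend them by
$y_k=-1$ for $k>nL^n(t)$, which adds only zero terms in (\ref{D}). By (\ref{rho}) and
(\ref{D}), the right sides of (\ref{P1}) and (\ref{P2}) are within $\eta$ of
\begin{equation}\label{approx}
F_1(t+x)+\int_{[0,t]}G(t+x-s)\,dL^n(s)\qquad\text{and}\qquad F_2(x)-L^n(t)G(x),
\end{equation}
respectively. These are the right sides of (\ref{K1}) and (\ref{K2}) with $L^n$ in place
of $L$.

\subsection{Proof of Theorem \ref{thm:path}}

For $t<T$, let $h(t)=|L^n(t)-L(t)|$, and let $E(t,x)$ be the left side of (\ref{P1}) minus
the left side of (\ref{K1}). Since $G(t+x-s)=\int_s^{t+x}g(t+x-r)\,dr$, Fubini's theorem
gives, for both $\Lambda=L$ and $\Lambda=L^n$,
\[
\int_{[0,t]}G(t+x-s)\,d\Lambda(s)=\int_0^{t+x}\Lambda(r\wedge t)\,g(t+x-r)\,dr .
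\]
Comparing (\ref{approx}) with (\ref{K1}), we obtain
\begin{equation}\label{E}
|E(t,x)|\le\eta+\int_0^{t+x}h(r\wedge t)\,g(t+x-r)\,dr .
\end{equation}

Take $x=0$ first. Neither $\mu_1^n(t)$ nor $\mu_1(t)$ has mass at the origin, so
$E(t,0)=R^n(t)-L(t)$. Because $L^n=\min(R^n,m/n)$ and $L=\min(L,N_2(0))$, (\ref{rho}) and
(\ref{E}) imply
\[
h(t)\le\max\big(|E(t,0)|,\rho\big)\le\eta+\gamma\int_0^th(r)\,dr .
\]
As $h$ is bounded and measurable, Gronwall's inequality yields $h(t)\le\eta e^{\gamma t}$.

Since $g$ is a probability density, (\ref{E}) now gives $|E(t,x)|\le2\eta e^{\gamma t}$ for
every $x\ge0$. Thus
\[
|\mu_1^n(t,[0,x])-\mu_1(t,[0,x])|=|E(t,x)-E(t,0)|\le4\eta e^{\gamma t}.
\]
Comparing (\ref{approx}) with (\ref{K2}) gives
\[
|\mu_2^n(t,[0,x])-\mu_2(t,[0,x])|\le\eta+h(t)\le2\eta e^{\gamma t}.
\]
Take suprema over $x$ and add. \qed

\section{Comparison of mutation order and independent samples}\label{sec:tail}

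We now prove Theorem \ref{thm:tail}. We use Hoeffding's inequality \cite{H} in its
classical form: if $S$ is a sum of $m$ independent $[0,1]$-valued random variables, then
$\prob(|S-\mathbb ES|>u)\le2\exp(-2u^2/m)$ for all $u>0$.

\subsection{A bound for independent samples}

Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and define
\[
S(p)=\sum_{k=1}^m\big(\one(U_k\le p_k)-p_k\big),\qquad
W=\sup_{1\ge p_1\ge\dots\ge p_m\ge0}|S(p)| .
\]
Rounding each $p_k$ down, or each $p_k$ up, to a multiple of $1/q$ produces nonincreasing
sequences $p^-$ and $p^+$ with
\[
S(p^-)-m/q\le S(p)\le S(p^+)+m/q .
\]
As $m\le n$, the event $W>2n/q$ therefore requires $|S(p)|>n/q$ for some nonincreasing
sequence $p$ with values in $\{0,1/q,\dots,1\}$. Such a sequence is determined by how often
it takes each of the $q$ nonzero values, so there are at most $(n+1)^q$ of them.
Hoeffding's inequality and a union bound give
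\begin{equation}\label{W}
\prob(W>2n/q)\le2(n+1)^q\exp(-2n/q^2).
\end{equation}

\subsection{Proof of Theorem \ref{thm:tail}}

Let $z_1\le\dots\le z_m$ be the initial positions of Species 2. The $U_k$ are almost surely
distinct, and their ranks $\sigma(k)=\#\{i:U_i\le U_k\}$ form a uniformly random
permutation. We may thus take $Y_k=z_{\sigma(k)}$, in which case
\[
Y_k\le y\iff\sigma(k)\le nF_2^n(y).
\]
The two sides of the last inequality satisfy
\[
|\sigma(k)-mU_k|\le W,\qquad |nF_2^n(y)-mG(y)|\le2n\rho .
\]
The first bound comes from the constant sequence $p_1=\dots=p_m=U_k$ in the definition of
$W$, and the second from (\ref{rho}) and $F_2=N_2(0)G$. With $\theta=(W+2n\rho)/m$, it
follows that for all $k$ and $y$,
\begin{equation}\label{sandwich}
\one\big(U_k\le G(y)-\theta\big)\le\one(Y_k\le y)\le\one\big(U_k\le G(y)+\theta\big).
\end{equation}

Now let $y_1\ge\dots\ge y_m$. The sequences $G(y_k)\pm\theta$, truncated to $[0,1]$, are
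nonincreasing and within $\theta$ of $G(y_k)$. Truncation does not change the indicators in
(\ref{sandwich}), because $0<U_k<1$. Summing (\ref{sandwich}) with $y=y_k$ and using the
definition of $W$, we find
\[
\Big|\sum_{k=1}^m\big(\one(Y_k\le y_k)-G(y_k)\big)\Big|\le W+m\theta=2W+2n\rho .
\]
Hence $D\le2\rho+2W/n$, and the theorem follows from (\ref{W}). \qed

\section{Proof of Theorem \ref{thm:kin}}\label{sec:kin}

Given a solution, write $a(t)=f_1(0,t)$. For fixed $x$, (\ref{kin2}) is the linear equation
$\partial_tf_2=-(a/N_2)f_2$, whose coefficient does not depend on $x$. So $f_2(\cdot,t)$ is
a multiple of $\bar f_2$, which means that $f_2(x,t)/N_2(t)=g(x)$. Equations
(\ref{kin1})--(\ref{kin2}) become
\begin{equation}\label{explicit}
f_1(x,t)=\bar f_1(x+t)+\int_0^tg(x+t-s)\,a(s)\,ds,\qquad f_2(x,t)=\bar f_2(x)-L(t)g(x).
\end{equation}
At $x=0$ the first formula is the renewal equation $a=\bar f_1+g*a$. It has the
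nonnegative continuous solution $\sum_{k\ge0}g^{*k}*\bar f_1$, whose $k$th term is at most
$\|\bar f_1\|_\infty(\gamma t)^k/k!$, and by Gronwall's inequality it has no other
continuous solution. Conversely, with this $a$ the formulas (\ref{explicit}) solve
(\ref{kin1})--(\ref{kin2}) as long as $N_2(t)=N_2(0)-L(t)$ is positive. This proves
existence and uniqueness. If $N_1(0)=0$, then $a=0$ and the solution is constant.

Integrating the second formula of (\ref{explicit}) over $[0,x]$ gives (\ref{K2}).
Integrating the renewal equation over $[0,t]$, and the first formula over $[0,x]$, gives
\begin{align*}
L(t)&=F_1(t)+\int_0^tG(t-s)\,dL(s),\\
\mu_1(t,[0,x])&=F_1(t+x)-F_1(t)+\int_0^t\big(G(t+x-s)-G(t-s)\big)\,dL(s).
\end{align*}
Their sum is (\ref{K1}). Finally, if $T=\infty$ then $L$ increases to a limit
$L(\infty)\le N_2(0)$. Monotone convergence in the equation for $L(t)$ gives
$L(\infty)=N_1(0)+L(\infty)$, so $N_1(0)=0$. \qed

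\end{document}
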